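# The Simplest Hypotheses That Interpret a Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** How simple can the tests of a shallow decision tree be, if the tree must approximate a neural network? We study this question in the framework of interpretable approximations of Bressan et al. (2024), allowing the class $\mathcal H$ of tests to be designed freely for the model at hand. The answer is the *boundary rank* $r$ of the model: the number of parameters visible in an arbitrarily small piece of a decision boundary. For every o-minimal analytic model with a bias term and $r\ge2$, we prove a sharp threshold. Some class of VC density $r$ interprets all concepts of the model at constant depth. For every class of smaller VC density, almost no nontrivial concept is interpretable at any rate. Indeed, reaching error $\varepsilon$ under the Gaussian distribution then takes $\varepsilon^{-\Omega(1)}$ hypotheses, however they are combined. For fully connected networks with $d\ge2$ inputs, hidden widths at least three and $W$ parameters, the optimal VC density is exactly $d$ for the ReLU activation and exactly $W-1$ for $\tanh$.

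**Keywords:** interpretability, VC density, neural networks

## 1 Introduction

A decision tree explains a classifier only if the tree is shallow and its tests are simple. Without the second requirement, any classifier is explained by a single test, namely itself. Bressan et al. (2024) formalize this by drawing the tests from a class $\mathcal H$ of bounded VC dimension. They prove that a concept interpretable by such a class at any depth rate is interpretable at constant depth.

In that theory $\mathcal H$ is given. Here we let the explainer choose it. Fix a family of classifiers, such as all networks with a given architecture. *What is the simplest class that interprets every member of the family?* We measure simplicity by VC dimension and by VC density, the exponent of the growth function.

Depth can buy a great deal of simplicity. Boxes in $\mathbb R^d$ have VC dimension $2d$, yet they are interpreted by axis-parallel thresholds, which have VC density one. ReLU networks of any size are interpreted by halfspaces. Every countable family is interpreted by a class of VC dimension one. Since the depth may be any constant and the tests need not be geometric, one might expect a Kolmogorov–Arnold phenomenon, in which very simple tests suffice for every reasonable model. We find instead the following law.

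> **Complexity of the simplest tests = Number of parameters visible in a small piece of the decision boundary.**

A tree can assemble a decision boundary from its smooth pieces, but it cannot simplify a single piece.

### 1.1 Contributions

**Boundary rank (Section 4).** We attach an integer $r$ to each analytic model. It is computed from the gradients with respect to the parameters, evaluated along the decision boundary.

**A sharp threshold (Section 5).** For o-minimal models, we prove that $r$ is the least VC density of an interpreting class. Below the threshold, interpretability fails for almost every parameter with a nonempty decision boundary. The lower bound is polynomial in $1/\varepsilon$. It holds under one fixed natural distribution, for arbitrary measurable tests and arbitrary Boolean aggregation.

**Neural networks (Section 6).** For ReLU networks, the optimal VC dimension and VC density both equal the input dimension. For $\tanh$ networks of any depth, we prove that $r=W-1$. The only parameter that can be saved is the scale of the output layer, which does not affect the classifier.

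## 2 Related Work

Our definitions of interpretability, and the mixture argument that rules out all depth rates, come from Bressan et al. (2024). Alon et al. (2021) and da Cunha et al. (2026) study what a given VC class can express through weak learning. Weak learning requires individual hypotheses to correlate with the target. The tests of a tree need not do so, since a tree can compute parities. Treating whole trees as weak hypotheses does not help here, because their VC density can grow without bound with the depth.

Counting matrices of bounded VC dimension, as in Alon et al. (2016), shows that *some* VC classes are not bounded combinations of much simpler ones. This gives nothing for our models, which realize only $2^{O(n\log n)}$ sign matrices of order $n$. Explicit separations are known against particular base classes. Chattopadhyay et al. (2019) separate integer inner products from equality oracles and from inner products of much lower dimension. Basit et al. (2021) show that point–line incidence is not semilinear, and Göös et al. (2026) show that it has no constant-cost randomized protocol. Our bound applies to every base class of smaller VC density and locates the threshold exactly. The question is analogous to the superposition problem studied by Vitushkin (1954) and Kolmogorov (1957).

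Our upper bound uses the bound on VC density in o-minimal structures due to Karpinski–Macintyre, Wilkie and Johnson–Laskowski, in the form given by Aschenbrenner et al. (2016). Our lower bound combines the nets and chaining of Dudley (1978) with an estimate in the spirit of $L^p$-improving inequalities for Radon transforms (see Christ, 1998). Fefferman (1994) proved that a generic $\tanh$ network is determined, up to symmetries, by its real-valued output; see also Vlačić and Bölcskei (2019). We need an infinitesimal statement for which only a piece of the decision boundary is available, and we derive it from a theorem of Ax (1971).

## 3 Preliminaries and Notation

Concepts and hypotheses are Borel subsets of $\mathbb R^d$, identified with their indicators. The loss of $T$ with respect to $c$ under $P$ is $L_P(T,c)=P(T\triangle c)$. We write $\operatorname{depth}^c_{\mathcal H}(\varepsilon\mid P)$ for the least depth of a decision tree with tests in $\mathcal H$ and loss at most $\varepsilon$.

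A concept $c$ is *interpretable* by $\mathcal H$ if there is a rate $R:(0,1]\to\mathbb N$ such that, for each $P$, we have $\operatorname{depth}^c_{\mathcal H}(\varepsilon\mid P)\le R(\varepsilon)$ for all small enough $\varepsilon$. It is *uniformly interpretable at depth $\kappa$* if this depth is at most $\kappa$ for all $P$ and $\varepsilon>0$. We say that $\mathcal H$ *interprets* a family if each member is interpretable by $\mathcal H$. The rate may depend on the member.

A *$k$-aggregation* of $\mathcal H$ is any Boolean function of at most $k$ members of $\mathcal H$. Let $\operatorname{size}^c_{\mathcal H}(\varepsilon\mid P)$ be the least $k$ for which some $k$-aggregation has loss at most $\varepsilon$. A tree of depth $D$ is a $2^D$-aggregation.

The growth function $\Pi_{\mathcal H}(n)$ is the largest number of labelings that $\mathcal H$ induces on $n$ points. The *VC density* is
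$$\operatorname{vc}(\mathcal H)=\inf\{\rho\ge0:\Pi_{\mathcal H}(n)=O(n^\rho)\}.$$
We use the following standard facts.

**(F1)** If $\operatorname{VC}(\mathcal H)\le v$, then $\Pi_{\mathcal H}(n)\le(n+1)^v$, so $\operatorname{vc}(\mathcal H)\le \operatorname{VC}(\mathcal H)$. Moreover, any $m$ members of $\mathcal H$ cut the domain into at most $(m+1)^{2^{v+1}}$ atoms (Sauer–Shelah; Assouad, 1983).

**(F2)** If $F$ is real analytic near a compact box and not identically zero on it, then $|F|^{-\alpha}$ is integrable on the box for all small $\alpha>0$. This follows from Weierstrass preparation, which reduces it locally to monic polynomials in one variable.

**(F3)** In an o-minimal expansion of the real field, the following hold (van den Dries, 1998, Chapters 3, 6 and 7).

- The sets in a definable family have boundedly many connected components, and these form a definable family.
- A definable equivalence relation has a definable set of representatives.
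- A definable set is a finite union of $C^1$ cells. A cell of dimension $k$ is a $C^1$ manifold in definable bijection with a subset of $\mathbb R^k$.

Furthermore, a definable family with $k$ real parameters has growth function $O(n^k)$ (Aschenbrenner et al., 2016, Theorem 1.1).

## 4 Models and Boundary Rank

**Definition 1 (Model).** A *model* is a real analytic function $f:\mathbb R^d\times\mathbb R^W\to\mathbb R$ of the form $f(x,\theta)=f_0(x,\theta')+b$, where $\theta=(\theta',b)$. Its concepts and decision boundaries are
$$c_\theta=\{x:f(x,\theta)\ge0\},\qquad \Sigma_\theta=\{x:f(x,\theta)=0\}.$$
The model is *o-minimal* if $f$ is definable in an o-minimal expansion of the real field.

Every model built from arithmetic operations, $\exp$ and $\log$ is o-minimal (Wilkie, 1996). This includes networks with $\tanh$, sigmoid or softplus units.

**Definition 2 (Boundary rank).** A pair $(x,\theta)$ is *regular* if $f(x,\theta)=0$ and $\nabla_xf(x,\theta)\ne0$. Its *rank* is
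$$\min_{U}\ \dim\operatorname{span}\{\nabla_\theta f(\tilde x,\theta):\tilde x\in\Sigma_\theta\cap U\},$$
where $U$ ranges over the neighborhoods of $x$. The *boundary rank* of $f$ is the largest rank of a regular pair.

Thus the rank is $W$ minus the dimension of the space of vectors $v$ for which $\langle v,\nabla_\theta f\rangle$ vanishes on $\Sigma_\theta$ near $x$.

For example, let $d\ge2$. Halfspaces, $f=a\cdot x+b$, have boundary rank $d$. Balls, $f=a\cdot x-|x|^2+b$, have boundary rank $d+1$, since no nonzero affine function vanishes on a piece of a sphere. The rank can also be far below the number of parameters. If $f=q(a\cdot x)+b$, where $q$ ranges over polynomials of any fixed positive degree, then each regular piece of the boundary lies in a hyperplane on which $\nabla_\theta f$ is affine in $x$. The boundary rank is therefore $d$.

We will work in local coordinates. Near a regular pair, permute and reflect the coordinates so that $x=(z,t)\in\mathbb R^{d-1}\times\mathbb R$ and $\partial_tf<0$. The implicit function theorem gives closed boxes $B=Z\times I$ and $\Theta$, containing $x$ and $\theta$ in their interiors, and a function $g$ analytic near $Z\times\Theta$ with values in the interior of $I$, such that
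$$c_\theta\cap B=\{(z,t)\in B:t\le g(z,\theta)\}\qquad\text{for all }\theta\in\Theta,$$
and $\Sigma_\theta\cap B$ is the graph of $g(\cdot,\theta)$. We call $(B,\Theta,g)$ a *patch*. Since $\nabla_\theta g=-\nabla_\theta f/\partial_tf$, the identity theorem shows that every point of this graph has rank
$$\dim\operatorname{span}\{\nabla_\theta g(z,\theta):z\in Z\}.\tag{1}$$

The largest rank is also the typical one, as we prove in Appendix B.

**Lemma 3.** *Let $f$ have boundary rank $r\ge2$. For almost every $\theta$, either $\Sigma_\theta=\emptyset$ or some regular pair $(x,\theta)$ has rank $r$.*

## 5 A Threshold for Interpretability

**Theorem 4 (Interpretability threshold).** *Let $f$ be a model of boundary rank $r\ge2$, and let $P$ be a distribution on $\mathbb R^d$ with a continuous positive density.*

1. *Suppose $\operatorname{vc}(\mathcal H)<r$, which holds in particular if $\operatorname{VC}(\mathcal H)<r$. Then, for almost every $\theta$ with $\Sigma_\theta\neq\emptyset$, the concept $c_\theta$ is not interpretable by $\mathcal H$. Moreover, for some $\beta=\beta(f,\mathcal H,\theta)>0$ and all small enough $\varepsilon$,*
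$$\operatorname{size}^{c_\theta}_{\mathcal H}(\varepsilon\mid P)\ge\varepsilon^{-\beta},\qquad \operatorname{depth}^{c_\theta}_{\mathcal H}(\varepsilon\mid P)\ge\beta\log_2(1/\varepsilon).$$
2. *If $f$ is o-minimal, there are a class $\mathcal H$ with $\Pi_{\mathcal H}(n)=O(n^r)$ and a constant $\kappa$ such that every $c_\theta$ is uniformly interpretable by $\mathcal H$ at depth $\kappa$.*

*Hence, for an o-minimal model, the least VC density of a class that interprets $\{c_\theta\}$ is exactly $r$.*

The exceptional null set in item 1 cannot be removed. Given any concepts $c_1,c_2,\dots$, consider the sets
$$\{x:(c_1(x),\dots,c_n(x))\le_{\rm lex}s\},\qquad n\ge1,\ s\in\{0,1\}^n.$$
They form a chain, so their VC dimension is at most one, and every $c_n$ is a finite aggregation of them. Appendix C shows that the lower bound nevertheless persists quantitatively for parameters of finite precision. The polynomial form of the bound is also the right one: on a patch, axis-parallel thresholds reach error $\varepsilon$ with size $O(1/\varepsilon)$ and depth $O(\log(1/\varepsilon))$.

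The proof of item 1 looks at a thin strip around the decision boundary. A test may be tailored to the strip of one concept. However, if $\operatorname{vc}(\mathcal H)<r$, there are too few tests at every scale to serve most concepts. On a typical strip, every test can therefore be replaced by a member of one coarse finite family, chosen independently of the concept and of the width. No function of that family can tell the two halves of a typical thin strip apart.

To state this precisely, rescale a patch so that $B=[0,1]^d$ and $\Theta=[0,1]^W$. Let $\mu$ be the uniform distribution on $B$. For small $w>0$, let $\mu_{\theta,w}$ be the uniform distribution on the strip
$$\{(z,t):z\in Z,\ |t-g(z,\theta)|\le w\}\subseteq B.$$
Then $\mu_{\theta,w}\le\mu/(2w)$ and $\mu_{\theta,w}(c_\theta)=1/2$. The following theorem is proved in Appendix A.

**Theorem 5 (Thin strips).** *Consider a patch on which (1) is at least $r\ge2$ for some $\theta$. For all $A\ge1$ and $0<\rho<r$ there are $\beta,w_0>0$ with the following property. Suppose $\Pi_{\mathcal H}(n)\le An^\rho$ for all $n\ge1$, and let $0<w\le w_0$. Then, for all $\theta\in\Theta$ outside a set of measure at most $w^\beta$, every $k$-aggregation $T$ of $\mathcal H$ with $k\le w^{-\beta}$ satisfies*
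$$L_{\mu_{\theta,w}}(T,c_\theta)\ge\tfrac12-w^\beta.\tag{2}$$

**Proof of Theorem 4.** *Item 1.* By Lemma 3, almost every $\theta$ with $\Sigma_\theta\ne\emptyset$ lies in the interior of the parameter box of a patch to which Theorem 5 applies. Countably many of these interiors cover their union, so it suffices to treat one patch. By Borel–Cantelli, for almost every $\theta\in\Theta$, the conclusion of Theorem 5 holds for all sufficiently small $w\in\{2^{-n}:n\in\mathbb N\}$. Fix such a $\theta$. Call $w$ *good* if that conclusion holds and $w^\beta<1/4$.

There is $p_0>0$ with $P\ge p_0\mu\ge2p_0w\,\mu_{\theta,w}$. For small $\varepsilon$, choose a good $w\in[2\varepsilon/p_0,4\varepsilon/p_0]$. An aggregation with loss at most $\varepsilon$ under $P$ has loss at most $1/4$ under $\mu_{\theta,w}$. By (2), it uses more than $w^{-\beta}\ge(p_0/(4\varepsilon))^\beta$ hypotheses. Halving $\beta$ gives the size bound, and the depth bound follows.

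Now let $R$ be any rate. Set $\varepsilon_n=2^{-n-2}$, choose good widths $w_n$ with $w_n^{-\beta}\ge2^{R(\varepsilon_n)}$, and let
$$P^*=\sum_{n\ge1}2^{-n}\mu_{\theta,w_n}.$$
By (2), every tree of depth at most $R(\varepsilon_n)$ has loss greater than $2^{-n}/4=\varepsilon_n$ under $P^*$. So $c_\theta$ is not interpretable at rate $R$.

*Item 2.* Call $\theta$ *smooth* if $(x,\theta)$ is regular for all $x\in\Sigma_\theta$. For smooth $\theta$, each connected component $\Gamma$ of $\Sigma_\theta$ is a smooth hypersurface that is closed in $\mathbb R^d$. By the Jordan–Brouwer theorem, its complement has two components, each with boundary $\Gamma$. We call their closures the *sides* of $\Gamma$. Let $\mathcal H$ consist of the sides of all components of $\Sigma_\theta$, for all smooth $\theta$. By (F3), each $\Sigma_\theta$ has at most $\kappa$ components, for a constant $\kappa$.

We first bound the depth. Let $\theta$ be smooth. Near each point of a component $\Gamma$, the concept $c_\theta$ coincides with a side $h_\Gamma$ of $\Gamma$. By connectedness, it is the same side at all points of $\Gamma$. Hence $c_\theta\oplus\bigoplus_\Gamma h_\Gamma$ is locally constant on $\mathbb R^d$, and so constant. A tree of depth at most $\kappa$ therefore computes $c_\theta$ exactly.

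For arbitrary $\theta=(\theta',b)$, Sard's theorem gives $b_n\downarrow b$ with each $(\theta',b_n)$ smooth. The corresponding concepts decrease to $c_\theta$, so their loss tends to zero under every distribution. Thus $c_\theta$ is uniformly interpretable at depth $\kappa$.

It remains to bound $\Pi_{\mathcal H}$. For $y=(x,\theta)$ with $\theta$ smooth and $x\in\Sigma_\theta$, let $\Gamma_y$ be the component of $\Sigma_\theta$ containing $x$. The sets $\Gamma_y$ form a definable family. So do their two sides, distinguished by the direction of $\nabla_xf(y)$. By (F3), there is a definable set $Y$ containing exactly one index $y$ for each distinct hypersurface. If every $C^1$ cell of $Y$ has dimension at most $r$, then (F3) gives $\Pi_{\mathcal H}(n)=O(n^r)$.

Suppose a cell $M$ has larger dimension. Take a patch around one of its points, and shrink $M$ to a relatively open subset inside $B\times\Theta$. For $y=(x,\theta)\in M$, the hypersurface $\Gamma_y$ contains the graph of $g(\cdot,\theta)$. Suppose $\tilde y=(\tilde x,\tilde\theta)\in M$ gives the same graph. Then $f(\cdot,\tilde\theta)$ vanishes on an open piece of the connected analytic manifold $\Gamma_y$, hence on all of it. Thus $\Gamma_y\subseteq\Gamma_{\tilde y}$, and by symmetry they are equal, so $y=\tilde y$. We conclude that the functions $g_z(y)=g(z,\theta)$, for $z\in Z$, separate the points of $M$.

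On the other hand, by (1), their differentials span a space of dimension at most $r$ at each point of $M$. Choose a point where this dimension takes its largest value $s$, and functions $g_{z_1},\dots,g_{z_s}$ whose differentials are independent there. Nearby, these differentials remain independent and span all the others. Their common level set through the point is locally a manifold of dimension $\dim M-s>0$, on which every $g_z$ is locally constant. This contradicts separation. ∎

## 6 Neural Networks

Fix a fully connected architecture with $d\ge2$ inputs, at least one hidden layer, and one affine output. Let $W$ be the number of weights and biases.

**Theorem 6 (ReLU networks).** *The least VC dimension and the least VC density of a class that interprets all ReLU networks of this architecture are both $d$.*

**Proof.** Using one unit per layer, the architecture computes $-\max\{0,-a\cdot x-b\}$. Its concepts thus include all closed halfspaces, and Theorem 4 gives the lower bound.

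For the upper bound, let $\mathcal H$ consist of the sets $\{a\cdot x+b\ge0\}$ and $\{a\cdot x+b>0\}$ with $a_d\ge0$. Every halfspace or its complement lies in $\mathcal H$. A tree evaluates the network by testing the signs of its units in order, since each pre-activation is affine once the earlier signs are known.

On a finite set, a small perturbation and a rescaling turn any member of $\mathcal H$ into a set $\{(z,t):t+a'\cdot z+b\ge0\}$. Given $d+1$ points $(z_i,t_i)$, choose $\lambda\ne0$ with $\sum\lambda_i=0$, $\sum\lambda_iz_i=0$ and $\sum\lambda_it_i\le0$. If such a set contained exactly the points with $\lambda_i\ge0$, we would get
$$0<\sum_i\lambda_i(t_i+a'\cdot z_i+b)=\sum_i\lambda_it_i\le0.$$
Hence $\operatorname{VC}(\mathcal H)\le d$. ∎

**Theorem 7 (Tanh networks).** *If every hidden layer has at least three units, the $\tanh$ model has boundary rank $W-1$. Hence the least VC density of an interpreting class is $W-1$, and item 1 of Theorem 4 applies to every class of VC dimension at most $W-2$.*

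The proof shows that, along a generic decision boundary, the inputs and activations satisfy no algebraic relation beyond the vanishing of the output. We use the following result.

**Theorem (Ax, 1971).** *Let $y_1,\dots,y_n$ be real analytic on a connected open subset of $\mathbb R^m$, and suppose no nonzero rational linear combination of them is constant. Then $\mathbb R(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})$ has transcendence degree over $\mathbb R$ at least $n$ plus the generic rank of the Jacobian matrix of $(y_1,\dots,y_n)$.*

**Proof of Theorem 7.** Scaling the output layer gives, at each regular pair, a vector $v\ne0$ with $\langle v,\nabla_\theta f\rangle=f$. So the rank is at most $W-1$. We construct a pair that attains this value.

Let there be $N$ hidden units, with pre-activations $u_i$ and activations $a_i=\tanh u_i$. Write $f=\sum_ko_ka_k+b$, where $k$ ranges over the last hidden layer.

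*Choosing the pair.* Let $\psi$ be a nonzero rational linear combination of $x_1,\dots,x_d,u_1,\dots,u_N$. We claim that $d_x\psi\wedge d_xf$ is not identically zero as a function of $(x,\theta')$.

First, $d_x\psi\not\equiv0$. This is clear if no $u_i$ occurs in $\psi$. Otherwise, take a unit $i$ occurring in $\psi$ from the latest possible layer. The derivative of $\psi$ with respect to an incoming weight of $i$ is a nonzero multiple of an input or activation, which is not always constant in $x$.

Second, $d_xa_k\wedge d_xa_l\not\equiv0$ for distinct units $k,l$ of the last hidden layer. To see this, pass $x_1$ and $x_2$ to them along disjoint chains of units.

By analyticity, both forms are nonzero at some common point. Neither depends on the output weights. At that point $d_x\psi$ cannot be parallel to both $d_xa_k$ and $d_xa_l$, so choosing $f_0=a_k$ or $f_0=a_l$ proves the claim.

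There are countably many $\psi$, and the zero set of a nonzero analytic function is null. We may thus fix $(x_0,\theta')$ at which all the forms $d_x\psi\wedge d_xf$ and all the weights are nonzero. Set $b=-f_0(x_0,\theta')$. Then $(x_0,\theta)$ is regular, and no $\psi$ is constant on the graph $\Gamma\subseteq\Sigma_\theta$ given by a patch around this pair.

*Algebraic relations on $\Gamma$.* Apply Ax's theorem on the relative interior of $\Gamma$ to $x_1,\dots,x_d,2u_1,\dots,2u_N$. Their Jacobian has rank $d-1$, so the resulting field has transcendence degree at least $N+2d-1$. Each $u_i$ is affine in $(x,a)$, and $e^{2u_i}=(1+a_i)/(1-a_i)$. The field is therefore generated by $x$, $a$ and the $d$ functions $e^{x_j}$. It follows that $\mathbb R(x,a)$ has transcendence degree at least $N+d-1$ on $\Gamma$.

The polynomials in $N+d$ variables that vanish on $(x,a)|_\Gamma$ thus form a prime ideal of height at most one. This ideal contains the degree-one polynomial $\sum_ko_ka_k+b$, and so is generated by it. From now on we treat $(x,a)$ as independent variables. We have shown that every polynomial vanishing along $\Gamma$ vanishes on the hyperplane
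$$\Lambda=\Big\{(x,a)\in\mathbb R^{d+N}:\sum_ko_ka_k+b=0\Big\}.$$
On $\Lambda$, all variables outside the last hidden layer are free. For the last hidden layer we have the following.

$(*)$ *If $\sum_ks_ka_k^2$ plus an affine function of the $a_k$ vanishes whenever $\sum_ko_ka_k+b=0$, then all $s_k$ are zero.*

Indeed, moving in the direction $o_le_k-o_ke_l$ gives $s_k/o_k^2=-s_l/o_l^2$ for all $k\ne l$. With at least three indices, this forces $s=0$.

*Computing the rank.* Suppose $\langle v,\nabla_\theta f\rangle$ vanishes on $\Gamma$. By the chain rule, it is given by the polynomial
$$\varphi=\sum_{i=1}^N(1-a_i^2)\,\delta_i\,\ell_i+\ell_{\rm out}.$$
Here $\ell_i$ is the affine function of the layer preceding $i$ whose coefficients are the entries of $v$ belonging to unit $i$, and $\ell_{\rm out}$ is defined likewise. In the last hidden layer $\delta_i=o_i$. In earlier layers,
$$\delta_i=\sum_{k\text{ in the next layer}}\omega_{ki}(1-a_k^2)\,\delta_k,$$
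where $\omega_{ki}\ne0$ is the weight from $i$ to $k$. By the previous step, $\varphi$ vanishes on $\Lambda$.

No $\delta_i$ vanishes identically on $\Lambda$. This is clear in the last hidden layer, and follows from $(*)$ in the layer before it. In earlier layers it follows by backward induction, since the free variable $a_k$ has $-\omega_{ki}\delta_k$ as its quadratic coefficient in $\delta_i$.

We now show, layer by layer from the input, that all $\ell_i$ are zero. Suppose this holds for the layers before that of $i$, and that $i$ is not in the last hidden layer. Then the coefficient of $a_i^2$ in $\varphi$ is $-\delta_i\ell_i$. Polynomial functions on $\Lambda$ form an integral domain, so $\ell_i=0$. For the last hidden layer, fix the free variables arbitrarily and apply $(*)$ to get $\ell_k=0$.

Finally, $\ell_{\rm out}$ vanishes on $\Lambda$, so it is a multiple of $\sum_ko_ka_k+b$. The possible vectors $v$ form a line, and the rank is $W-1$. The remaining assertions follow from Theorem 4. ∎

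Theorem 7 determines the optimal VC density exactly. For VC dimension it gives the lower bound $W-1$, and we do not know whether this is attained. We also leave open the best exponent $\beta$ in Theorem 4.

## References

- N. Alon, A. Gonen, E. Hazan, S. Moran. Boosting simple learners. *STOC*, 2021.
- N. Alon, S. Moran, A. Yehudayoff. Sign rank versus VC dimension. *COLT*, 2016.
- M. Aschenbrenner, A. Dolich, D. Haskell, D. Macpherson, S. Starchenko. Vapnik–Chervonenkis density in some theories without the independence property, I. *Trans. AMS*, 2016.
- P. Assouad. Densité et dimension. *Ann. Inst. Fourier*, 1983.
- J. Ax. On Schanuel's conjectures. *Ann. of Math.*, 1971.
- A. Basit, A. Chernikov, S. Starchenko, T. Tao, C.-M. Tran. Zarankiewicz's problem for semilinear hypergraphs. *Forum Math. Sigma*, 2021.
- M. Bressan, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran, M. Thiessen. A theory of interpretable approximations. *COLT*, 2024.
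- A. Chattopadhyay, S. Lovett, M. Vinyals. Equality alone does not simulate randomness. *CCC*, 2019.
- M. Christ. Convolution, curvature, and combinatorics: a case study. *IMRN*, 1998.
- A. da Cunha, K. G. Larsen, L.-Y. Zou. Boosting and the expressive power of simple weak learners via the γ-VC dimension. arXiv:2610.10383, 2026.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- R. M. Dudley. Central limit theorems for empirical measures. *Ann. Probab.*, 1978.
- C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana*, 1994.
- M. Göös, N. Harms, F. K. Richter, A. Sofronova. No constant-cost protocol for point–line incidence. arXiv:2604.03805, 2026.
- A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR*, 1957.
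- A. G. Vitushkin. On Hilbert's thirteenth problem. *Dokl. Akad. Nauk SSSR*, 1954.
- V. Vlačić, H. Bölcskei. Neural network identifiability for a family of sigmoidal nonlinearities. arXiv:1906.06994, 2019.
- A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. AMS*, 1996.

## Appendix A. Aggregations on Thin Strips

This appendix proves Theorem 5. All sets are intersected with $B$, and $\theta$ is uniform on $\Theta$. We take $w$ small enough that every strip lies in $B$. Constants $C$ may depend on $g,r,A,\rho$, but not on $\mathcal H$ or $w$.

After reordering the parameters, the analytic function
$$J(z_1,\dots,z_r,\theta)=\det\big(\partial_{\theta_j}g(z_i,\theta)\big)_{i,j\le r}$$
is not identically zero. The first two columns of an invertible matrix contain a nonzero $2\times2$ minor. Hence the corresponding determinant $J_2(z_1,z_2,\theta)$, with $i,j\le2$, is not identically zero either. By (F2), fix $\alpha\in(0,1]$ such that $|J|^{-\alpha}$ and $|J_2|^{-\alpha}$ are integrable.

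The first lemma says that a small set rarely carries much of a strip. Its exponent $r$ produces the threshold.

**Lemma 8.** *There is $p\ge1$, depending only on $r$ and $\alpha$, such that every finite family $\mathcal S$ of Borel sets satisfies*
$$\mathbb E_\theta\max_{S\in\mathcal S}\mu_{\theta,w}(S)\le C\Big(\sum_{S\in\mathcal S}\mu(S)^r\Big)^{1/p}.$$

**Proof.** Draw $z_1,\dots,z_r\in Z$ and $u_1,\dots,u_r\in[-w,w]$ independently and uniformly. Define
$$\Phi_i(\theta)=g(z_i,\theta)+u_i,\qquad \chi_S=\prod_{i\le r}\mathbf 1_S(z_i,\Phi_i(\theta)),\qquad Y_S(\theta)=\mathbb E_{z,u}\big[|J|^{r+1}\chi_S\big].$$
Note that $\mathbb E_{z,u}\chi_S=\mu_{\theta,w}(S)^r$. We first prove
$$\mathbb E_\theta Y_S\le C\mu(S)^r.\tag{3}$$

Fix $z$, $u$ and $\theta_{r+1},\dots,\theta_W$. Then $\Phi$ maps $[0,1]^r$ to $\mathbb R^r$, has Jacobian determinant $J$, and has uniformly bounded first and second derivatives. In particular, the least singular value of its Jacobian matrix is at least $|J|/C$. If $\Phi(\theta)=\Phi(\tilde\theta)$, Taylor's theorem gives
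$$|J(\theta)|\,|\theta-\tilde\theta|\le C|\theta-\tilde\theta|^2.$$
The open balls of radius $|J(\theta)|/(2C)$ around the points $\theta$ of one fiber are therefore disjoint. They lie in a bounded region, so $\sum_{\theta\in\Phi^{-1}(y)}|J(\theta)|^r\le C$ for every $y$. Writing $S_z=\{t:(z,t)\in S\}$, the area formula gives
$$\int_{[0,1]^r}|J|^{r+1}\chi_S\,d\theta_1\cdots d\theta_r=\int_{S_{z_1}\times\dots\times S_{z_r}}\ \sum_{\theta\in\Phi^{-1}(y)}|J(\theta)|^r\,dy\le C\prod_i|S_{z_i}|.$$
Averaging over the fixed variables proves (3).

Let $M(\theta)=\mathbb E_z|J|^{-\alpha}$, which is integrable. Set $q=1+(r+1)/\alpha$ and $p=rq$. Wherever $J\ne0$, we have $\chi_S=(|J|^{r+1}\chi_S)^{1/q}(|J|^{-\alpha})^{1-1/q}$. Hölder's inequality gives $\mu_{\theta,w}(S)^r\le Y_S^{1/q}M^{1-1/q}$ for almost every $\theta$. Hence
$$\max_S\mu_{\theta,w}(S)\le\Big(\sum_SY_S\Big)^{1/p}M^{(q-1)/p}.$$
The two exponents sum to $1/r\le1$. Hölder's inequality in $\theta$, together with (3), completes the proof. ∎

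Fix $\rho'=(\rho+r)/2$. For $j\ge0$, let $\mathcal N_j\subseteq\mathcal H$ be a maximal family with $\mu(h\triangle h')>2^{-j}$ for all distinct members. We recall Dudley's argument that
$$|\mathcal N_j|\le C2^{\rho'j}.\tag{4}$$
Given $m\ge2$ such sets, draw $\lceil2^{j+1}\ln m\rceil$ points from $\mu$. Each pair of sets agrees on the sample with probability at most $m^{-2}$, so some sample distinguishes all pairs. Thus $m\le A(2^{j+1}\ln m+1)^\rho$, which implies (4).

These nets are defined using $\mu$. The next lemma shows that they also work on a typical strip, however thin it is.

**Lemma 9.** *Let $\sigma=(r-\rho')/p$. There are measurable functions $e_j(\theta)\ge0$ with $\mathbb E_\theta e_j\le C2^{-\sigma j}$ such that, for all $\theta\in\Theta$ and $h\in\mathcal H$,*
$$\min_{h'\in\mathcal N_j}\mu_{\theta,w}(h\triangle h')\le e_j(\theta).$$

**Proof.** By maximality, each $h\in\mathcal N_{i+1}$ has a parent $\pi_i(h)\in\mathcal N_i$ with $\mu(h\triangle\pi_i(h))\le2^{-i}$. Set
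$$e_j(\theta)=\sum_{i\ge j}\ \max_{h\in\mathcal N_{i+1}}\mu_{\theta,w}\big(h\triangle\pi_i(h)\big).$$
By Lemma 8 and (4), the $i$-th term has expectation at most $C(2^{\rho'i}2^{-ri})^{1/p}=C2^{-\sigma i}$. Summing gives the bound on $\mathbb E_\theta e_j$.

Given $h\in\mathcal H$ and $n>j$, choose $h_n\in\mathcal N_n$ with $\mu(h\triangle h_n)\le2^{-n}$. Following parents from $h_n$ leads to some $h'\in\mathcal N_j$ with
$$\mu_{\theta,w}(h\triangle h')\le 2^{-n}/(2w)+e_j(\theta).$$
Take the minimum over $\mathcal N_j$ and let $n\to\infty$. ∎

The last lemma says that a fixed set is nearly balanced between the two halves of a typical strip. Define
$$\operatorname{cor}_{\theta,w}(S)=\mu_{\theta,w}(S\cap c_\theta)-\mu_{\theta,w}(S\setminus c_\theta).$$
This is additive in $S$, and $L_{\mu_{\theta,w}}(S,c_\theta)=\frac12-\operatorname{cor}_{\theta,w}(S)$.

**Lemma 10.** *Every Borel set $S$ satisfies $\mathbb E_\theta|\operatorname{cor}_{\theta,w}(S)|\le Cw^\gamma$, where $\gamma=\alpha/6$.*

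**Proof.** For $z\in Z$, let
$$G_z(t)=-\frac1{2w}\int_{-w}^w(w-|u|)\,\mathbf 1_S(z,t+u)\,du.$$
Then $|G_z|\le w$, and $G_z$ has the continuous derivative
$$F_z(t)=\frac1{2w}\Big(\int_{t-w}^t\mathbf 1_S(z,s)\,ds-\int_t^{t+w}\mathbf 1_S(z,s)\,ds\Big),\qquad |F_z|\le1.$$
We have $\operatorname{cor}_{\theta,w}(S)=\mathbb E_zF_z(g(z,\theta))$. Write $g_i=g(z_i,\theta)$, $F_i=F_{z_i}$ and $G_i=G_{z_i}$. Then
$$\mathbb E_\theta\operatorname{cor}_{\theta,w}(S)^2=\mathbb E_{z_1,z_2,\theta}\big[F_1(g_1)F_2(g_2)\big].\tag{5}$$

Let $\lambda=w^{1/3}$ and $\phi=J_2/(J_2^2+\lambda^2)$. Split the integrand using
$$1=\phi J_2+\frac{\lambda^2}{J_2^2+\lambda^2}.$$
The second summand is at most $\lambda^\alpha|J_2|^{-\alpha}$, so it contributes at most $C\lambda^\alpha$ to (5).

For the first summand, fix all variables except $(\theta_1,\theta_2)\in Q=[0,1]^2$. Since $dg_1\wedge dg_2=J_2\,d\theta_1\wedge d\theta_2$, Green's theorem for the form $\phi\,G_1(g_1)F_2(g_2)\,dg_2$ gives
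$$\int_Q\phi J_2F_1(g_1)F_2(g_2)\,d\theta_1d\theta_2=\oint_{\partial Q}\phi\,G_1(g_1)F_2(g_2)\,dg_2-\int_QG_1(g_1)F_2(g_2)\,d\phi\wedge dg_2.$$
No derivative of $F_2$ appears, because $dg_2\wedge dg_2=0$. The identity therefore extends from smooth to continuous $F_2$ by uniform approximation.

Since $|\phi|\le1/\lambda$ and $|\nabla\phi|\le C/\lambda^2$, the right side is at most $Cw/\lambda^2=Cw^{1/3}$ in absolute value. Hence (5) is at most $Cw^{\alpha/3}$, and Cauchy–Schwarz finishes the proof. ∎

**Proof of Theorem 5.** The growth assumption bounds $\operatorname{VC}(\mathcal H)$ by some $v=v(A,\rho)$. Put $D=2^{v+1}$. By (F1) and (4), the family $\mathcal N_j$ cuts $B$ into a set $\mathcal A_j$ of at most $C2^{rDj}$ atoms. Choose
$$\eta=\frac{\gamma}{2rD},\qquad j=\lfloor\eta\log_2(1/w)\rfloor,\qquad\beta=\frac14\min\{\sigma\eta,\gamma/2\}.$$

Fix $\theta$ and a $k$-aggregation $T$ with $k\le w^{-\beta}$. Replace each hypothesis in $T$ by a member of $\mathcal N_j$ given by Lemma 9. The resulting set $T'$ is a union of atoms in $\mathcal A_j$, and $\mu_{\theta,w}(T\triangle T')\le ke_j(\theta)$. Therefore
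$$L_{\mu_{\theta,w}}(T,c_\theta)\ge\tfrac12-\Delta(\theta),\qquad\text{where}\quad \Delta(\theta)=w^{-\beta}e_j(\theta)+\sum_{S\in\mathcal A_j}|\operatorname{cor}_{\theta,w}(S)|.$$
The function $\Delta$ does not depend on $T$. By Lemmas 9 and 10,
$$\mathbb E_\theta\Delta\le C\big(w^{-\beta}2^{-\sigma j}+2^{rDj}w^\gamma\big)\le C\big(w^{\sigma\eta-\beta}+w^{\gamma/2}\big)\le Cw^{3\beta}.$$
For small enough $w$ this is at most $w^{2\beta}$. By Markov's inequality, $\Delta\le w^\beta$ outside a set of measure at most $w^\beta$. ∎

## Appendix B. The Boundary Rank Is Generic

**Proof of Lemma 3.** Consider the vector fields $D_{ij}=(\partial_{x_i}f)\partial_{x_j}-(\partial_{x_j}f)\partial_{x_i}$. Near a regular pair $(x,\theta)$, they are tangent to $\Sigma_\theta$ and span its tangent spaces. An analytic function thus vanishes on $\Sigma_\theta$ near $x$ exactly when it and all its iterated derivatives along these fields vanish at $x$.

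Applying this to $\langle v,\nabla_\theta f\rangle$, we see that the rank of $(x,\theta)$ is the dimension spanned by $\nabla_\theta f$ and its iterated $D_{ij}$-derivatives at $x$. These vectors are analytic in $(x,\theta')$ and do not involve $b$. Choose an $r\times r$ minor $m(x,\theta')$ of them that is nonzero at a pair of rank $r$. Every regular pair with $m\ne0$ then has rank $r$.

For almost every $\theta'$, the function $m(\cdot,\theta')$ is not identically zero, so its zero set $E\subseteq\mathbb R^d$ is null. Fix such a $\theta'$. By the coarea formula, $E\cap\Sigma_{(\theta',b)}$ has zero $(d-1)$-dimensional measure for almost every $b$. By Sard's theorem, all points of $\Sigma_{(\theta',b)}$ are regular for almost every $b$. When both hold, $\Sigma_{(\theta',b)}$ is either empty or has positive $(d-1)$-dimensional measure, and in the latter case it contains a regular point outside $E$.

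The parameter sets involved are measurable, being projections of $\sigma$-compact sets or differences of such projections. Fubini's theorem concludes the proof. ∎

## Appendix C. Remarks on Finite Precision

Theorem 5 has a polynomially small exceptional set, and its constants depend on $\mathcal H$ only through the growth bound. This gives two finite consequences.

**Parameters with $s$ bits.** In the setting of Theorem 5, divide $\Theta$ into cells of side $2^{-s}$ and take $w=2^{-s/2}$. At most a $w^\beta$ fraction of the cells lie entirely in the exceptional set. In any other cell, the concept at the lower corner has loss $O(w)$ with respect to $c_\theta$ under $\mu_{\theta,w}$, for some non-exceptional $\theta$ in that cell. For large $s$, (2) shows that this concept is not a $w^{-\beta}$-aggregation. So all but a $2^{-\Omega(s)}$ fraction of the $s$-bit concepts of the patch need $2^{\Omega(s)}$ hypotheses to be computed exactly.

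**Finite matrices.** For every $d\ge2$ and $k$, some finite halfspace–point membership matrix in $\mathbb R^d$ is not an entrywise Boolean function of $k$ matrices whose row classes have VC dimension below $d$.

To see this, take a patch of the halfspace model. Index rows and columns by the centers of grids of mesh $\xi$ in $\Theta$ and $B$. Given such a decomposition, extend each row of the $k$ matrices to a function that is constant on the grid cells of $B$. The resulting class has growth function at most $k2^{d-1}n^{d-1}$. Every $c_\theta$ then has a $k$-aggregation with loss $O(\xi/w)$ under $\mu_{\theta,w}$. Choosing first $w$ and then $\xi$ small enough contradicts Theorem 5.
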